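# A safeguarded two-step Levenberg-Marquardt method for nonlinear complementarity problems: cubic convergence with uniform local bounds under an error bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a safeguarded two-step Levenberg-Marquardt method for nonlinear complementarity problems in $\mathbb R^n$. It converges locally and Q-cubically if the Jacobian is locally Lipschitz and a local error bound holds. Solutions may be degenerate and nonisolated. The bounds are nonasymptotic and depend on one number $K_*$, determined by $n$, the Lipschitz and error bound constants, and the radius on which they hold. From a start within $K_*^{-21}$ of a solution, all but $O(n\ln\ln K_*)$ iterations satisfy a cubic estimate and use one Jacobian, two function values and two linear systems. For monotone problems, accuracy $\epsilon$ is then reached, in exact arithmetic, with $2\log_3\ln(1/\epsilon)+O(n^{3/2}\ln K_*)$ linear systems and $O(n\ln\ln K_*)$ singular value decompositions. These bounds do not depend on how close the limit is to being degenerate. Without monotonicity an exceptional iteration may solve $O(3^n)$ linear systems, and the local problem is NP-hard.

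**KEYWORDS:** nonlinear complementarity problem, Levenberg-Marquardt method, two-step iteration, local error bound, degeneracy, complexity

**MSC2020:** 90C33, 65K15

## INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^{\mathrm T}F(x)=0 .$$
Its solution set $X$ is the zero set of the nonsmooth map
$$H(x)=\min(x,F(x)),\tag{1}$$
where the minimum is taken componentwise. A solution is degenerate if $x_i=F_i(x)=0$ for some $i$.

For smooth equations, Yamashita and Fukushima [1] proved that the Levenberg-Marquardt (LM) method converges quadratically under a local error bound. Fan [2] obtained cubic convergence by taking two steps with each Jacobian. For the NCP, Yu and Pu [3] studied a smoothing LM method under the error bound. Song and Gao [4] then proposed a two-step smoothing LM method, and their Theorem 2 states that it converges quadratically. Its proof uses one Lipschitz constant for the Jacobians of all the smoothed maps. Such a constant forces $H$ to be continuously differentiable, so it excludes the kinks that degenerate solutions usually produce.

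Several other methods allow these kinks. The LP-Newton and constrained LM methods converge quadratically under a piecewise error bound, and solve a linear or quadratic program in every iteration [5, 6]. Proximal Newton methods converge superlinearly under an error bound when the linearized problems are monotone [7]. They solve a linear complementarity problem (LCP) to increasing accuracy, for which the standard interior-point bound is of order $\sqrt n\ln(1/\epsilon)$ linear systems. Active-set methods [8, 9] need only linear systems in the end, but their fast phase starts after the active set has been identified. The bundle method of [10] requires a uniform semismoothness condition in addition to the error bound.

For methods that solve only linear systems, the obstacle is that positive entries of $(x^*,F(x^*))$ at the limit $x^*$ can be arbitrarily small. For example, Newton's method for (1) can cycle on an LCP with a P-matrix [11]. Scaling the constant vector moves the cycle arbitrarily close to the solution and changes neither the Lipschitz constant nor the error bound constant.

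In this paper we modify the two-step method and strengthen Theorem 2 of [4] in three ways. We assume only the same error bound and a locally Lipschitz Jacobian of $F$.

1. The order rises from two to three, also at degenerate nonisolated solutions.
2. The convergence neighborhood, the cubic constant and the number of exceptional iterations are bounded explicitly in terms of $n$ and the constants in the assumption (Theorem 2).
3. For monotone problems, the local number of linear systems is $2\log_3\ln(1/\epsilon)$ plus a term that is polynomial in $n$ and logarithmic in those constants (Theorem 3).

We know of no earlier bound of the third kind under the error bound alone. Our results concern the modified method, not the algorithm of [4].

Several ingredients are borrowed. Jacobian reuse follows [2, 4]. Threshold identification follows [12], and its use to form a smooth overdetermined system follows [8, 9]. We also use truncated singular value decompositions [13], regularized linearizations [14] and short-step path following [15]. Charging slow steps to individual variables, and squaring a guessed condition number, go back to work on linear programming by Tardos [16] and by Vavasis and Ye [17]. The new step is Lemma 4, which carries out such a charging argument for nonlinear problems without any condition number of submatrices.

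## PRELIMINARIES

Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\circ$ is the componentwise product. A matrix $J$, not necessarily symmetric, is positive semidefinite if $v^{\mathrm T}Jv\ge0$ for all $v$.

Put $W(x)=(x,F(x))\in\mathbb R^{2n}$. A set $\mathcal I\subseteq\{1,\dots,2n\}$ is a *cover* if it contains $i$ or $n+i$ for every $i\le n$. There are $3^n$ covers. A subscript $\mathcal I$ selects entries or rows. We use the following facts.

(i) The map $(a,b)\mapsto\min(a,b)$ from $\mathbb R^{2n}$ to $\mathbb R^n$ is nonexpansive.

(ii) For real $a,b$ we have $\min(a,b)^2\le a^2+\min(b,0)^2$. Hence $\|H(x)\|\le\|W_{\mathcal I}(x)\|$ if $\mathcal I$ is a cover and $W_j(x)\ge0$ for all $j\notin\mathcal I$.

(iii) Let $\Phi_\varepsilon(x)$ have the components $\sqrt{x_i^2+F_i(x)^2+\varepsilon^2}-x_i-F_i(x)$, and put $\Psi=\frac12\|\Phi_0\|^2$. Then $\frac12\|H\|\le\|\Phi_0\|\le4\|H\|$ by [18]. The function $\Psi$ is continuously differentiable, and its stationary points solve the NCP if $F$ is a $P_0$-function, in particular if $F$ is monotone [19].

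For a matrix $A$ with $n$ columns and at least $n$ rows, a vector $g$ and $\lambda>0$, the *LM step* for $(A,g,\lambda)$ is the solution $d$ of
$$(A^{\mathrm T}A+\lambda I)d=-A^{\mathrm T}g.\tag{2}$$
Expand $d$ in an orthonormal basis of right singular vectors of $A$. The *truncation* $d^\Delta$ is obtained by deleting every coefficient whose absolute value exceeds $\Delta$. Thus $\|d^\Delta\|\le\sqrt n\,\Delta$.

**Lemma 1** *Let $h\in\mathbb R^n$ and $\theta=\|g+Ah\|$. Then*
$$\|g+Ad\|^2+\lambda\|d\|^2\le\theta^2+\lambda\|h\|^2.\tag{3}$$
*If the coefficients of $h$ along the deleted singular vectors are at most $\Delta/2$ in absolute value, then*
$$\|g+Ad^\Delta\|\le2\theta+\sqrt\lambda\,\|h\|.\tag{4}$$

*Proof:* The vector $d$ minimizes the left side of (3), which proves (3). In singular vector coordinates this minimization separates, and $d_i=-\sigma_ig_i/(\sigma_i^2+\lambda)$. For a retained index,
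$$(g_i+\sigma_id_i)^2\le(g_i+\sigma_ih_i)^2+\lambda h_i^2 .$$
For a deleted index, $|g_i|\ge\sigma_i|d_i|\ge\sigma_i\Delta\ge2\sigma_i|h_i|$, so $|g_i|\le2|g_i+\sigma_ih_i|$. The coordinates of $g$ with $i>n$ are unaffected by either step. Summing gives $\|g+Ad^\Delta\|^2\le4\theta^2+\lambda\|h\|^2$. □

The next lemma is the classical short step of [15]. It follows the curve $v\circ s=\mu\mathbf 1$, $v,s>0$, which is the zero set of the smoothing in (iii) with $\varepsilon^2=2\mu$. We include the proof to fix the constants.

**Lemma 2** *Let $\tilde M\in\mathbb R^{N\times N}$ be positive semidefinite. Suppose that $v>0$, $s=\tilde Mv+\tilde q>0$ and $\|v\circ s-\mu\mathbf 1\|\le\mu/4$. Put $\mu'=(1-1/(4\sqrt N))\mu$ and solve*
$$s\circ\dot v+v\circ\dot s=\mu'\mathbf 1-v\circ s,\qquad \dot s=\tilde M\dot v.\tag{5}$$
*Then $(v+\dot v,s+\dot s,\mu')$ satisfies the same hypotheses.*

*Proof:* The system is nonsingular because $\operatorname{diag}(s_i/v_i)+\tilde M$ is positive definite. The vector $\mu'\mathbf 1-v\circ s$ has norm at most $\mu/2$, and $v_is_i\ge3\mu/4$. Put $f_i=\dot v_i\sqrt{s_i/v_i}$ and $f_i'=\dot s_i\sqrt{v_i/s_i}$. Since $f^{\mathrm T}f'\ge0$,
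$$\|\dot v\circ\dot s\|\le\tfrac12\|f+f'\|^2\le\frac{(\mu/2)^2}{2(3\mu/4)}=\frac\mu6\le\frac{\mu'}4 .$$
For $0\le t\le1$ we have
$$(v+t\dot v)\circ(s+t\dot s)=(1-t)\,v\circ s+t\mu'\mathbf 1+t^2\dot v\circ\dot s>0 .$$
This proves positivity, and $t=1$ gives the proximity bound. □

## ALGORITHM AND ITS GLOBAL CONVERGENCE

The method keeps a parameter $K\ge20n$. Near a solution, each iteration calls one procedure twice with the same Jacobian $J$. The procedure first tries an LM step and uses a correction only if that step is rejected.

We describe the correction first. Given $x$ with $r=\|H(x)\|>0$, put
$$A=\begin{pmatrix}I\\J\end{pmatrix},\qquad \nu=K^{-5},\qquad m(d)=\|\min(x+d,F(x)+Jd)\| .$$

**(C1)** If $J$ is not positive semidefinite, compute the LM step for $(A_{\mathcal I},W_{\mathcal I}(x),\nu^2)$ for every cover $\mathcal I$. The correction $d$ is one of these steps with the least value of $m(d)^2+\nu^2\|d\|^2$.

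**(C2)** If $J$ is positive semidefinite, put
$$M=J+\nu I,\qquad a=\min(x,K^2r\mathbf 1),\qquad b=\min(F(x),K^2r\mathbf 1),$$
$$q=(b-Ma)/r,\qquad c=K^5\mathbf 1-K^3M\mathbf 1-q,$$
$$\tilde M=\begin{pmatrix}M&c\\-c^{\mathrm T}&0\end{pmatrix},\qquad \tilde q=\begin{pmatrix}q\\K^8+K^3c^{\mathrm T}\mathbf 1\end{pmatrix}.$$
The point $\tilde v=(K^3\mathbf 1,1)$ has $\tilde M\tilde v+\tilde q=(K^5\mathbf 1,K^8)$, so Lemma 2 applies with $\mu=K^8$. Take $\lceil96\sqrt{n+1}\ln K\rceil$ steps (5). If $v$ consists of the first $n$ entries of the result, the correction is $d=rv-a$.

**Procedure T** (input: $x$ with $r=\|H(x)\|>0$, and $J,\rho,K$)

(a) Put $\mathcal I=\{j:W_j(x)\le K^3r\}$, which is a cover. Compute the LM step $d$ for $(A_{\mathcal I},W_{\mathcal I}(x),K^6\rho^2)$. If $\|d\|>K^2r$, replace $d$ by $d^\Delta$ with $\Delta=4Kr$.

(b) If $\|H(x+d)\|\le K^{-4}r$, return $x+d$.

(c) Otherwise compute the correction $d$. If $\|d\|\le Kr$ and $\|H(x+d)\|\le K^{-4}r$, return $x+d$. If not, the call *fails*.

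A truncated step has length at most $4\sqrt nKr\le K^2r/5$. Hence every returned point $x^+$ satisfies
$$\|x^+-x\|\le K^2r,\qquad\|H(x^+)\|\le K^{-4}r.\tag{6}$$
A call is *regular* if it returns in (b), without truncation, a point with $\|H(x^+)\|\le K^6\rho r$. All other calls are *irregular*.

**Algorithm 1**

**Step 0:** Choose $x_0\in\mathbb R^n$. Set $K=20n$, $\ell=0$ and $k=0$.

**Step 1:** Put $r_k=\|H(x_k)\|$. If $r_k=0$, stop. If $r_k\le K^{-10}$, go to Step 3.

**Step 2:** If $\nabla\Psi(x_k)=0$, stop. Otherwise let $V_k=\Phi_\varepsilon'(x_k)$ with $\varepsilon=r_k$, and solve
$$(V_k^{\mathrm T}V_k+r_kI)d_k=-\nabla\Psi(x_k).$$
Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(x_k+td_k)\le\Psi(x_k)+\frac t4\nabla\Psi(x_k)^{\mathrm T}d_k$. Set $x_{k+1}=x_k+td_k$ and go to Step 5.

**Step 3:** Set $J=F'(x_k)$ and $\rho=r_k$. Apply T to $x_k$ to obtain $y_k$, and then to $y_k$ to obtain $x_{k+1}$. If a call fails or $y_k\in X$, end this step with $x_{k+1}$ equal to the last point reached.

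**Step 4:** If a call in Step 3 was irregular, increase $\ell$ by one. If a call failed or $\ell>2n$, replace $K$ by $K^2$ and set $\ell=0$.

**Step 5:** Increase $k$ by one and return to Step 1.

An iteration is *regular* if it executes Step 3 and its calls are regular. A *stage* is a maximal run of iterations with the same $K$.

**Remark 1** The algorithm uses no problem constants. A regular iteration needs at most one Jacobian, two new function values and two systems (2). By definition it satisfies
$$r_{k+1}\le K^{12}r_k^3.\tag{7}$$
The task is therefore to bound $K$ and the number of irregular iterations.

**Theorem 1** *If Algorithm 1 stops, it does so at a stationary point of $\Psi$. Otherwise every accumulation point of $\{x_k\}$ is stationary for $\Psi$. If $F$ is a $P_0$-function, these points solve the NCP.*

*Proof:* The first claim follows from the stopping tests. By (6) and (iii), a successful call at least halves $\|\Phi_0\|$. Hence $\Psi(x_k)$ is nonincreasing.

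Suppose that Step 3 is executed infinitely often. If infinitely many calls succeed, then $\Psi(x_k)\to0$. If not, infinitely many fail, so $K\to\infty$, and the test in Step 1 again gives $\Psi(x_k)\to0$. In both cases every accumulation point is a solution.

Otherwise Step 2 is executed for all large $k$, with $K$ fixed and $r_k>K^{-10}$. Suppose that a subsequence converges to a nonstationary point. Along it, the eigenvalues of $V_k^{\mathrm T}V_k+r_kI$ lie in a compact subinterval of $(0,\infty)$. Thus $d_k$ is bounded and $\nabla\Psi(x_k)^{\mathrm T}d_k$ is eventually below a negative constant. Since $\nabla\Psi$ is uniformly continuous on compact sets, the step sizes are bounded away from zero. Then $\Psi$ falls by a fixed amount infinitely often, which is impossible. The last claim follows from (iii). □

## LOCAL CONVERGENCE UNDER LOCAL ERROR BOUND

**Assumption 1** There are $\bar x\in X$ and $R,L,\kappa>0$ such that, for all $x,y$ in $B=\{x:\|x-\bar x\|\le R\}$,
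$$\|F'(x)\|\le L,\qquad\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad\operatorname{dist}(x,X)\le\kappa\|H(x)\|.$$

The last inequality is the error bound of [4]. Throughout this section Assumption 1 holds, and
$$K_*=20\max\{n,\ \kappa,\ L+1,\ 1/R\}.$$
The maps $W$ and $H$ are Lipschitz on $B$ with constant $L+1\le K_*/20$.

**Lemma 3** *Let $K\ge K_*$, $\|z-\bar x\|\le3R/4$, $\rho=\|H(z)\|\le K^{-10}$ and $J=F'(z)$. Suppose that $\|x-z\|\le K^2\rho$ and $0<r=\|H(x)\|\le\rho$. Put $\beta=K^3\rho$. Then every $h$ with $\|h\|\le2K^2r$ satisfies $x+h\in B$ and*
$$\|W(x+h)-W(x)\|\le\frac{K^3r}{10},\qquad\|W(x+h)-W(x)-Ah\|\le\frac\beta6\|h\|.\tag{8}$$
*Moreover, the call of T at $x$ does not fail.*

*Proof:* The segment from $x$ to $x+h$ lies within $3K^2\rho\le R/4$ of $z$, so it lies in $B$. On it, $\|F'(\cdot)-J\|\le3LK^2\rho\le\beta/6$. This and the Lipschitz bound for $W$ give (8).

Note that $\beta\le\nu$. By (i) and (8), the correction passes the test in (c) if
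$$\|d\|\le Kr/5,\qquad m(d)\le\nu Kr/5.\tag{9}$$
Let $\hat x$ be a solution nearest to $x$. Put $\hat d=\hat x-x$ and $\delta=\|\hat d\|\le Kr/20$. By (8), the vector $\zeta=F(\hat x)-F(x)-J\hat d$ satisfies $\|\zeta\|\le\nu\delta$.

*Case (C1).* Let $l(d)=W(x)+Ad$, and let $\hat{\mathcal I}$ be the cover $\{j:W_j(\hat x)=0\}$. Define
$$Q(d)=\sum_{j\in\hat{\mathcal I}}l_j(d)^2+\sum_{j\notin\hat{\mathcal I}}\min(l_j(d),0)^2+\nu^2\|d\|^2 .$$
This function is strongly convex and continuously differentiable. At its minimizer $d^*$, the equation $\nabla Q=0$ is (2) for the cover $\hat{\mathcal I}\cup\{j:l_j(d^*)<0\}$. So $d^*$ is one of the candidates in (C1). By (ii) and $W(\hat x)\ge0$, the chosen candidate satisfies
$$m(d)^2+\nu^2\|d\|^2\le Q(d^*)\le Q(\hat d)\le\|\zeta\|^2+\nu^2\delta^2\le2\nu^2\delta^2 .$$
This implies (9).

*Case (C2).* Since $M$ is positive definite, the LCP $\min(x+d,F(x)+Md)=0$ has a unique solution $d^*$ [20]. Both $(x+d^*,F(x)+Md^*)$ and $(\hat x,F(\hat x))$ are nonnegative complementary pairs. Therefore
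$$0\ge(d^*-\hat d)^{\mathrm T}\big(M(d^*-\hat d)+\nu\hat d-\zeta\big).$$
It follows that $\|d^*-\hat d\|\le2\delta$, and so $\|d^*\|\le3Kr/20$.

Both $\|d^*\|$ and $\|Md^*\|$ are less than $K^2r$. Thus an entry of $W(x)$ that exceeds $K^2r$ stays positive after the step $d^*$, whether or not it is first lowered to $K^2r$. Consequently $\min(a+d^*,b+Md^*)=0$. Equivalently, $v^*=(a+d^*)/r$ solves $\min(v,Mv+q)=0$.

The entries of $a$ and $b$ lie in $[-r,K^2r]$, and $\sqrt n\|M\|\le K^2/400$. Hence $v^*\le K^3\mathbf 1$, $\|q\|_\infty\le K^4$ and $c\ge0$. Put $\tilde v^*=(v^*,0)$ and $\tilde s^*=\tilde M\tilde v^*+\tilde q$. The last entry of $\tilde s^*$ is $K^8+c^{\mathrm T}(K^3\mathbf 1-v^*)>0$, so $(\tilde v^*,\tilde s^*)$ is a nonnegative complementary pair.

The final pair $(\tilde v,\tilde s)$ in (C2) has $\mu\le K^8e^{-24\ln K}=K^{-16}$. Therefore
$$\nu\|v-v^*\|^2\le(\tilde v-\tilde v^*)^{\mathrm T}(\tilde s-\tilde s^*)\le\tilde v^{\mathrm T}\tilde s\le\tfrac54(n+1)\mu\le K^{-15}.$$
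This gives $\|d-d^*\|\le\nu r$. Since $m(d^*)\le\nu\|d^*\|$ and $m$ is Lipschitz with constant $K/20$, we obtain (9). □

The next lemma is the main step. We compare each LM step with the limit of the run itself. A call can be irregular only because of a positive entry of $W$ at that limit, and each entry is responsible at most twice.

**Lemma 4** *Fix $K\ge K_*$. Repeat Step 3 with this $K$, starting from a point $u_0$ with $\|u_0-\bar x\|\le R/2$ and $\|H(u_0)\|\le K^{-10}$, and stop only at a solution. Then no call fails, and at most $2n$ calls are irregular.*

*Proof:* Let $u_0,u_1,\dots$ be the successive points, so that call $t$ maps $u_t$ to $u_{t+1}$. In this proof $r_t=\|H(u_t)\|$. By (6), the points stay within $2K^2r_0\le R/4$ of $u_0$. By induction, Lemma 3 applies to every call, and no call fails. The points terminate at, or converge to, a solution $x^*$, and
$$e_t:=\|x^*-u_t\|\le2K^2r_t,\qquad e_{t+1}\le r_t.\tag{10}$$

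Fix a call $t$, with its data $\mathcal I$, $A$, $\rho$ and $\beta=K^3\rho$. Its LM parameter is $\beta^2$. Let $d$ be the step produced in (a), and put
$$g=W_{\mathcal I}(u_t),\qquad h=x^*-u_t,\qquad w=\|W_{\mathcal I}(x^*)\| .$$
By (8) and (10),
$$\theta:=\|g+A_{\mathcal I}h\|\le w+\beta e_t/6.\tag{11}$$

(i): We show that, whether or not $d$ is accepted,
$$\|H(u_t+d)\|\le2w+3K^5\rho r_t.\tag{12}$$
First we claim that $\|g+A_{\mathcal I}d\|\le2\theta+\beta e_t$. Without truncation this follows from (3). With truncation we check the hypothesis of (4), where $\Delta/2=2Kr_t$.

If $d$ is accepted, then $h=d+(x^*-u_{t+1})$. Since $d$ has no component along a deleted singular vector, the corresponding coefficients of $h$ are at most $e_{t+1}\le r_t$ in absolute value. If $d$ is rejected, the correction is used, and $\|h\|\le Kr_t+e_{t+1}\le2Kr_t$. This proves the claim.

By (8), the entries of $W(u_t+d)$ outside $\mathcal I$ are positive. Using fact (ii), (8) and (11), we get
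$$\|H(u_t+d)\|\le\|W_{\mathcal I}(u_t+d)\|\le2w+\tfrac43\beta e_t+\tfrac16\beta\|d\| .$$
Now $e_t\le2K^2r_t$ and $\|d\|\le K^2r_t$ give (12).

(ii): We show that the call is regular if $w\le\frac12K^5\rho r_t$. Suppose that truncation occurs. Then $u_{t+1}$ comes from a truncated step or from a correction, so
$$e_t\le K^2r_t/5+e_{t+1}\le K^2r_t/4 .$$
By (3) and (11), the untruncated LM step has length at most
$$\frac\theta\beta+e_t\le\frac w\beta+\frac76e_t\le\Big(\frac12+\frac7{24}\Big)K^2r_t<K^2r_t .$$
This contradicts the rule in (a), so there is no truncation. By (12) and $\rho\le K^{-10}$,
$$\|H(u_t+d)\|\le4K^5\rho r_t\le K^6\rho r_t\le K^{-4}r_t .$$
Hence the call is regular.

(iii): We count the irregular calls. Let $\omega_t$ be the largest entry of $W(x^*)$ that does not exceed $2K^3r_t$. It exists because $W(x^*)$ has zero entries, and it is nonincreasing in $t$. By (8), $W_j(x^*)\le2K^3r_t$ for $j\in\mathcal I$. At most $n$ entries of $W(x^*)$ are positive, so $w\le\sqrt n\,\omega_t$.

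Let call $t$ be irregular. By part (ii), $w>\frac12K^5\rho r_t$. Thus $\omega_t>0$, and (12) gives $\|H(u_t+d)\|\le8w$. If $d$ is accepted, then $r_{t+1}\le8w$. If it is rejected, then
$$r_{t+1}\le K^{-4}r_t<\|H(u_t+d)\|\le8w .$$
In both cases $r_{t+1}\le8\sqrt n\,\omega_t$. If call $t+2$ takes place, then
$$2K^3r_{t+2}\le\frac{2r_{t+1}}K\le\frac{16\sqrt n}K\,\omega_t<\omega_t ,$$
and so $\omega_{t+2}<\omega_t$. Each positive value among the entries of $W(x^*)$ therefore equals $\omega_t$ for at most two irregular calls. There are at most $n$ such values. □

Define
$$p=\Big\lceil\log_2\frac{\ln K_*}{\ln(20n)}\Big\rceil,\qquad N_*=(2n+1)(p+1)=O(n\ln\ln K_*).$$
If the algorithm stops, we regard $\{x_k\}$ as constant from then on.

**Theorem 2** *Let Assumption 1 hold. Suppose that $\|x_0-\bar x\|\le R/4$ and $\|H(x_0)\|\le K_*^{-20}$; both conditions hold if $\|x_0-\bar x\|\le K_*^{-21}$. Then Algorithm 1 never executes Step 2, and $\{x_k\}$ converges to some $x^*\in X$. All but at most $N_*$ iterations are regular and satisfy*
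$$\|x_{k+1}-x^*\|\le K_*^{31}\|x_k-x^*\|^3.\tag{13}$$
*In particular, the convergence is Q-cubic. For $0<\epsilon<1/e$, both $\|x_k-x^*\|$ and $\|H(x_k)\|$ are at most $\epsilon$ whenever*
$$k\ge N_*+\lceil\log_3\ln(1/\epsilon)\rceil.\tag{14}$$

*Proof:* As long as $K\le K_*^2$, we have $r_k\le r_0\le K^{-10}$, so Step 2 is skipped. By (6), the iterates then stay within $2K_*^4r_0\le R/4$ of $x_0$, and hence within $R/2$ of $\bar x$.

Suppose that a stage with $K\ge K_*$ is reached, and consider the first one. It has $K\le K_*^2$ and starts with $\ell=0$. Until $K$ changes, its iterates are those of Lemma 4. That lemma shows that neither test for changing $K$ in Step 4 is ever met. Therefore $K\le K_*^2$ throughout, and there are at most $p+1$ stages. Each stage has at most $2n+1$ irregular iterations, which gives the bound $N_*$.

By (6), the iterates converge to a point $x^*\in X\cap B$, and
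$$\|x_k-x^*\|\le2K_*^4r_k,\qquad r_k\le\frac{K_*}{20}\|x_k-x^*\| .$$
In a regular iteration, (7) gives $r_{k+1}\le K_*^{24}r_k^3$. Combining these three inequalities proves (13).

Finally, put $\tau_k=K_*^{12}r_k$. This sequence is nonincreasing, starts below $1/e$, and satisfies $\tau_{k+1}\le\tau_k^3$ in every regular iteration. After $j$ regular iterations it is at most $\exp(-3^j)$. Since $\tau_k$ bounds both $r_k$ and $\|x_k-x^*\|$, (14) follows. □

**Theorem 3** *In addition to the hypotheses of Theorem 2, let $F$ be monotone on $B$. Then Algorithm 1 reaches accuracy $\epsilon$ after solving at most*
$$2\lceil\log_3\ln(1/\epsilon)\rceil+O(n^{3/2}\ln K_*)$$
*linear systems of order at most $n+1$. The implied constant is absolute. It also performs at most $2N_*$ singular value decompositions and $2N_*$ tests of semidefiniteness.*

*Proof:* Every iteration solves at most two systems (2) in part (a) of T, and (14) bounds the number of iterations. Decompositions, semidefiniteness tests and corrections occur only in irregular calls.

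Monotonicity makes every $J$ positive semidefinite, so all corrections use (C2). A stage with parameter $K$ contains at most $2(2n+1)$ corrections, each with $\lceil96\sqrt{n+1}\ln K\rceil$ systems (5). Since $\ln K$ doubles from stage to stage, its sum over all stages is at most $4\ln K_*$. The corrections therefore need $O(n^{3/2}\ln K_*)$ systems in total. This bound also absorbs the term $2N_*$. □

**Corollary 1** *Let $x_0$ be arbitrary. Suppose that Algorithm 1 generates a bounded infinite sequence, and that each accumulation point is a solution at which Assumption 1 holds with some constants. Then the whole sequence converges Q-cubically, and only finitely many iterations are not regular.*

*Proof:* Suppose that there are infinitely many stages. In each, take the first iterate at which Step 3 is executed. A subsequence of these points converges to some $\bar x$, while $K\to\infty$. Lemma 4 then applies to one of these stages and shows that it never ends, a contradiction.

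So $K$ is eventually constant. Since $\Psi(x_k)\to0$, Step 2 is eventually skipped, and Step 4 permits only finitely many further irregular iterations. Now (6) and (7) give convergence and the cubic rate, as in Theorem 2. □

**Remark 2** The bounds in Theorems 2 and 3 involve neither the smallest positive entry of $W(x^*)$ nor the smallest nonzero singular value of an active Jacobian. Both can be arbitrarily small for fixed $K_*$. The radius $K_*^{-21}$ is polynomial in the data but very small numerically. We have not optimized the exponents, and all counts refer to exact arithmetic.

## EXAMPLES

The first example separates Assumption 1 from stronger conditions used earlier. The second explains why Theorem 3 needs a structural hypothesis such as monotonicity.

**Example 1** Let $F(x)=(2x_1-(x_2-1)^2,\,0)^{\mathrm T}$ and $\bar x=(0,1)^{\mathrm T}$. Near $\bar x$ we have $H_2=0$, and $H_1$ increases in $x_1$ with slope at least one. It vanishes exactly on the curve $x_1=(x_2-1)^2/2$. Thus Assumption 1 holds with $\kappa=1$, and $\bar x$ is degenerate and nonisolated.

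The map $H$ has kinks along $x_1=(x_2-1)^2$, so the uniform smoothness used in [4] fails. The branch $x_1=0$, $F_1\ge0$, $F_2=0$ contains only $\bar x$. At $(0,1+t)$ its violation is $t^2$, while the distance to it is $|t|$. Hence the piecewise error bound of [6] fails. The same points show that the overdetermined system $x_1=F_1=F_2=0$ has no Lipschitz error bound. Theorem 2 applies nevertheless.

**Example 2** We adapt the subset-sum reduction of Chung [21]. Given $a\in\mathbb Z^m$, $b\in\mathbb Z$ and $\tau>0$, write $x=(\xi,y,y')\in\mathbb R^{m+2}$ and put
$$F(x)=(\tau\mathbf 1-\xi,\ \ a^{\mathrm T}\xi-b\tau,\ \ y-\tau),\qquad\alpha=1+\|a\| .$$
Let $r=\|H(x)\|$. Then $\xi$ is within $r$ of a point $\hat\xi\in\{0,\tau\}^m$, and $(y',y-\tau)$ is within $\sqrt2\,r$ of a nonnegative complementary pair.

Suppose that $r<\tau/(2\alpha)$. Then $y\ge\tau-r>r$, so $|a^{\mathrm T}\xi-b\tau|\le r$ and $|a^{\mathrm T}\hat\xi-b\tau|\le\alpha r<\tau$. By integrality, $\hat\xi/\tau$ solves the subset-sum instance $(a,b)$, and $\operatorname{dist}(x,X)\le3r$.

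If the instance is solvable and $r\ge\tau/(2\alpha)$, then $\operatorname{dist}(x,X)\le3r+\sqrt m\,\tau\le(3+2\alpha\sqrt m)r$. For a solvable instance, Assumption 1 therefore holds at every solution with $R=1$, $L=\alpha$ and $\kappa=3+2\alpha\sqrt m$, for every $\tau$. There is a solution of norm at most $\sqrt{m+1}\,\tau$, and $\|H(0)\|\le(1+|b|)\tau$. So $x_0=0$ meets the hypotheses of Theorem 2 for a rational $\tau$ of polynomial bit length.

Any point with residual below $\tau/(2\alpha)$ yields a subset-sum solution. Hence, unless $\mathrm P=\mathrm{NP}$, no algorithm solves all rational LCPs that satisfy the hypotheses of Theorem 2 to residual $\epsilon$ in time polynomial in the input length, $\ln K_*$ and $\ln(1/\epsilon)$.

## CONCLUSION

With a locally Lipschitz Jacobian and the local error bound, the safeguarded two-step LM method converges cubically, including at degenerate nonisolated solutions. Its convergence neighborhood and its number of exceptional iterations are controlled by $n$ and the constants of that assumption. For monotone problems the local cost is $2\log_3\ln(1/\epsilon)+O(n^{3/2}\ln K_*)$ linear systems, together with $O(n\ln\ln K_*)$ decompositions and semidefiniteness tests.

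We do not bound the cost of the global phase, and we report no numerical experiments. It remains open whether the factor $n^{3/2}$ can be reduced, and whether the same bound holds with practical thresholds.
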